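# Sharp and Simultaneous Guarantees for Elementary Symmetric Polynomial Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** ESP-design selects $k$ experiments in $\mathbb R^m$ so as to minimize the $\ell$-th elementary symmetric polynomial of the estimator's covariance. Mariet and Sra showed that greedy removal, started from the convex relaxation, has approximation ratio $1+O(m^2/k)$ for large budgets. We give a weighted removal algorithm for every budget $k\ge m$ whose ratio is at most
$$\frac{k}{k-m+\ell}\,\exp\Big(\frac{(\ell-1)\,m(m+1)}{4k(k-m+1)}\Big).$$
The first factor is a lower bound on the integrality gap, so the worst-case rounding loss is $(m-\ell)/k$ to first order. For every $\ell\ge2$, our exact ratio is strictly below the best bound known for the easier problem with repetitions. A single sampling procedure attains it in expectation for all orders at once. We also determine how well one design can compete with the optima of all $m$ orders. For fractional designs, and for discrete designs as $k/m\to\infty$, the best possible factor is exactly $\sum_{j\le m}(j-1)^{j-1}/j^j\sim(\log m)/e$.

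## 1 Introduction

Optimal experimental design asks which measurements to take when only a few can be afforded. In the linear model, experiment $i\in\{1,\dots,n\}$ returns $x_i^\top\theta$ plus independent noise of unit variance, where $\theta\in\mathbb R^m$ is unknown. The least squares estimate from a set $S$ of experiments has covariance $(\sum_{i\in S}x_ix_i^\top)^{-1}$. A-optimal design minimizes the trace of this matrix, and D-optimal design minimizes its determinant.

The elementary symmetric polynomials (ESPs) $E_1,\dots,E_m$ of the covariance connect these two criteria. They were studied in statistics as characteristic polynomial criteria [9, 13]. Mariet and Sra [11] introduced the discrete problem, *ESP-design*:
$$\min_{|S|\le k}\ f_\ell(S):=\frac1\ell\log E_\ell\Big(\big(\textstyle\sum_{i\in S}x_ix_i^\top\big)^{-1}\Big).$$
Building on [2, 16], they ran greedy removal on the support of the optimal fractional design. Under a genericity assumption, their main guarantee [11, Theorem 4.4] compares the output $S^+$ with an optimal set $S^*_\ell$:
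$$f_\ell(S^+)\le f_\ell(S^*_\ell)+\log\frac{k+m(m-1)/2+\ell}{k-m+1}.\tag{1.1}$$

Later work reduced the budget needed for ratio $1+\varepsilon$. Allen-Zhu, Li, Singh and Wang [1] need $k=\Omega(m/\varepsilon^2)$ for a broad class of criteria. Nikolov, Singh and Tantipongpipat [12] need $k=\Omega(m/\varepsilon+\varepsilon^{-2}\log\frac1\varepsilon)$ for ratios of ESPs, and they also treat $k=m$. For A- and D-optimality, Lau and Zhou [8] need $k=\Omega(m/\varepsilon)$; see also [10, 14].

The strongest bound we know for the whole ESP family assumes that experiments may be *repeated*. It is due to Lau, Wang and Zhou [7], whose analysis gives the ratio
$$k\Big(\frac{(k-m)!}{(k-m+\ell)!}\Big)^{1/\ell}=1+\frac{m-(\ell+1)/2}{k}+O_m(k^{-2}).\tag{1.2}$$
They leave the setting without repetitions open.

The bounds (1.1) and (1.2) concern an order $\ell$ chosen in advance. Harman [5] studied designs that are efficient for a whole class of criteria. Pronzato, Wynn and Zhigljavsky [13] compared efficiencies across ESP orders in examples. We know of no earlier sharp worst-case guarantee of this kind for the ESP family.

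**Contributions**

- We round any fractional design, without repetitions or genericity assumptions, at a ratio strictly below (1.2) for all $2\le\ell\le m\le k$ and equal to it for $\ell=1$. One distribution serves all orders (Theorem 4.3), and a greedy variant is deterministic (Theorem 4.4).
- We show that the worst-case rounding loss is $(m-\ell)/k+O_m(k^{-2})$ for every $m$ and $\ell$. Thus the loss in (1.2) can be too large by a factor of order $m$, even when $\ell<m$. Our loss is within an absolute constant factor of the worst case whenever $k\ge m(m+1)$ (Theorem 4.5).
- We characterize the efficiencies that one fractional design can guarantee across all orders (Theorem 5.1). We then compute one set of $k$ experiments that competes with all $m$ optima, with an asymptotically optimal factor (Theorem 5.3).

Both parts use an inequality for ESPs (Lemma 3.2) that refines the convexity of the relaxation. The longer proofs are in the appendices.

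## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. We write $\mathbf e_i$ for a standard basis vector, $\|z\|_0$ for the size of the support of $z$, and $\nu_{(i)}$ for the vector $\nu$ without its $i$-th entry. The principal submatrix of $M$ on $T$ is $M[T|T]$. Let $e_\ell$ be the elementary symmetric polynomial of degree $\ell$, with $e_0=1$. For a symmetric matrix $M$ with eigenvalues $\lambda(M)$,
$$E_\ell(M)=e_\ell(\lambda(M))=\sum_{|T|=\ell}\det M[T|T].$$

Throughout, $X\in\mathbb R^{n\times m}$ has rows $x_i^\top$ and rank $m$, and $1\le\ell\le m\le k\le n$. For $z\in\mathbb R^n_{\ge0}$ put $M(z)=\sum_iz_ix_ix_i^\top$. When $M(z)\succ0$, put
$$F_\ell(z)=E_\ell\big(M(z)^{-1}\big),\qquad f_\ell(z)=\tfrac1\ell\log F_\ell(z).$$
We identify sets with their indicator vectors.

**Proposition 2.1.**

1. $F_\ell$ is homogeneous of degree $-\ell$, and it does not increase when $M(z)$ increases in the Löwner order.
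2. $F_\ell(z)=E_{m-\ell}(M(z))/\det M(z)$.
3. $E_j(M(z))$ is a homogeneous polynomial in $z$ of degree $j$. It has nonnegative coefficients and is affine in each variable.

These facts are standard. For the first two see [11, Proposition 2.1]. The third is the Cauchy–Binet formula.

## 3 ESP-design

### 3.1 Problem formulation

The feasible designs are $\Gamma_k=\{S\subseteq[n]:|S|\le k,\ M(S)\succ0\}$, and $S_\ell^*$ minimizes $f_\ell$ over $\Gamma_k$. Each row may be used once. The problem with repetitions is the special case in which every row is listed $k$ times, so our guarantees cover it too.

### 3.2 Continuous relaxation

The fractional designs are
$$\Gamma_k^c=\{z\in[0,1]^n:\ \|z\|_1=k,\ M(z)\succ0\}.$$
On this set $f_\ell(z)\to\infty$ as $M(z)$ approaches a singular matrix, so a minimizer $z^*_\ell$ exists. Padding a set to size $k$ does not increase $f_\ell$. Hence $f_\ell(z_\ell^*)\le f_\ell(S_\ell^*)$.

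Let $N=m(m+1)/2$. The usual vertex argument gives the support bound of [11, 16] without a genericity assumption.

**Proposition 3.1.** *Given $z\in\Gamma_k^c$, linear programming finds $z'\in\Gamma_k^c$ with $M(z')=M(z)$ and $\|z'\|_0\le k+N$.*

*Proof.* Take a vertex of $\{z'\in[0,1]^n:\|z'\|_1=k,\ M(z')=M(z)\}$. There are $N+1$ equations, so at most $N+1$ coordinates are fractional. If any coordinate is fractional, at most $k-1$ coordinates equal one. ∎

The next lemma compares two designs at all orders through a single sequence of numbers.

**Lemma 3.2.** *Let $M(z),M(z')\succ0$, and define $D_1,\dots,D_m$ by*
$$D_1+\dots+D_\ell=-\nabla\log F_\ell(z)^\top z'\qquad(\ell\in[m]).$$
*Then every $D_j$ is positive, and $F_\ell(z)\le D_1\cdots D_\ell\,F_\ell(z')$ for all $\ell\in[m]$.*

The proof is in Appendix A. The arithmetic–geometric mean inequality gives the following consequence.

**Corollary 3.3.** *If $M(z),M(z')\succ0$, then $-\nabla f_\ell(z)^\top z'>0$ and*
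$$F_\ell(z)\le\big(-\nabla f_\ell(z)^\top z'\big)^\ell F_\ell(z').$$

Equivalently, $F_\ell^{-1/\ell}$ lies below its tangent planes and so is concave. This recovers the known convexity of $f_\ell$ [11, Corollary 3.4].

## 4 Algorithms and analysis

The method of [11] raises every positive weight to one and then removes experiments, which discards the information in the weights. We raise only the smallest weights, and we interleave raising with removal.

For a fractional design with support size $s\ge k$, our ratio is
$$\rho_\ell(s)=\frac{k}{s-m+\ell}\Big(\prod_{j=1}^\ell\frac{s-m+j}{k-m+j}\Big)^{1/\ell}.\tag{4.1}$$
The second factor is the bound of [11, Theorem 4.3] for greedy removal from $s$ experiments. The first factor is what we gain from the weights. Rearranging gives
$$\rho_\ell(s)=\frac{k}{k-m+\ell}\prod_{j=0}^{\ell-1}\Big(1+\frac{j\,(s-k)}{(s-m+\ell)(k-m+\ell-j)}\Big)^{1/\ell}.\tag{4.2}$$
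Thus $\rho_\ell(s)$ is nondecreasing in $s$, and strictly increasing if $\ell\ge2$. Its limit as $s\to\infty$ is (1.2), which is at most $k/(k-m+1)$. We abbreviate $\rho_\ell=\rho_\ell(k+N)$.

### 4.1 Sampling from the continuous relaxation

Call a nonnegative vector *flat* if its nonzero entries are all equal.

> **Algorithm 1: Raise and remove**
>
> **Data:** matrix $X$, budget $k$, design $z\in\Gamma_k^c$. **Result:** a set of size $k$.
>
> While $S=\operatorname{supp}z$ has more than $k$ elements:
>
> 1. Find $\beta>0$ with $\sum_{i\in S}(1-z_i/\beta)_+=1$, and replace $z$ by $z/\beta$.
> 2. Let $\pi_i=(1-z_i)_+$ for $i\in S$ and $\pi_i=0$ otherwise. Put $y=z+\pi$.
> 3. Let $\tau_i=x_i^\top M(y)^{-1}x_i$ and $t=\sum_i\pi_i\tau_i$.
> 4. If $z$ is flat, put $\omega=t$. Otherwise put $\omega=\min\{t,\ (1-t)/(\|y\|_1-m)\}$.
> 5. Move to $z\leftarrow y-\mathbf e_i$ with probability $\pi_i(1-\tau_i)/(1-\omega)$, for $i\in S$. With the remaining probability, move to $z\leftarrow y$.
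>
> Return $\operatorname{supp}z$.

Raising the smallest weights to a common level and deleting $i$ with probability $\pi_i$ is the elimination step of Tillé [15] in survey sampling. The factor $1-\tau_i$ comes from volume sampling [2]. On flat vectors, Algorithm 1 is the reverse iterative sampler of Dereziński and Warmuth [3]. Combining fractional weights with a bias towards large determinants is the idea behind proportional volume sampling [12]. The additional ingredients here are the option to remove nothing, the choice of $\omega$, and the potential (4.3) below.

**Lemma 4.1.** *Algorithm 1 is well defined, and every iterate has $M(z)\succ0$. It ends at a flat vector with support size $k$. If the input has support size $s$ and smallest positive entry $\eta$, there are at most $s+\lceil s\log(1/\eta)\rceil$ iterations.*

For a vector $z$ with support size $s\ge k$ and smallest positive entry $\eta$, define
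$$\Psi_\ell(z)=F_\ell(z)\Big(\frac{\|z\|_1-(m-\ell)\eta}{s-m+\ell}\Big)^{\ell}\prod_{j=1}^\ell\frac{s-m+j}{k-m+j}.\tag{4.3}$$
This potential is invariant under scaling of $z$. By inspection,
$$\Psi_\ell(z)\le\rho_\ell(s)^\ell F_\ell(z)\quad\text{for }z\in\Gamma_k^c,\qquad \Psi_\ell(z)=F_\ell(\operatorname{supp}z)\quad\text{for flat $z$ with }s=k.\tag{4.4}$$

**Lemma 4.2.** *If one iteration of Algorithm 1 takes $z$ to $z^+$, then $\mathbb E\,\Psi_\ell(z^+)\le\Psi_\ell(z)$ for every $\ell\in[m]$.*

Both lemmas are proved in Appendix B. The number of iterations is bounded, so we may apply Lemma 4.2 repeatedly and then use (4.4).

**Theorem 4.3.** *For every $z\in\Gamma_k^c$, Algorithm 1 returns a random set $S\in\Gamma_k$ such that*
$$\mathbb E\,F_\ell(S)\le\rho_\ell(\|z\|_0)^\ell\,F_\ell(z)\qquad\text{for all }\ell\in[m].$$

The algorithm does not depend on $\ell$, and $z$ need not be optimal for any criterion.

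*Remark.* The proof uses only three properties of $F_\ell$: it is nonincreasing, $F_\ell^{-1/\ell}$ is concave, and $F_\ell(z)\det M(z)$ is a polynomial as in Proposition 2.1(3) of degree $m-\ell$. These also hold for $\det(A^\top M(z)^{-1}A)$ whenever $A\in\mathbb R^{m\times\ell}$ has rank $\ell$; see [6, Proposition 2 and Lemma 4]. The same random set therefore satisfies the same bound for the generalized variance of every subsystem of parameters.

### 4.2 Greedy approach

Fix weights $w_1,\dots,w_m\ge0$. The *greedy variant* of Algorithm 1 replaces the random move in step 5. Among the outcomes of positive probability, it takes one that minimizes $\sum_\ell w_\ell\Psi_\ell$. By Lemma 4.2 this sum never increases. So the input $z$ and the output $S^+$ satisfy
$$\sum_\ell w_\ell F_\ell(S^+)\le\sum_\ell w_\ell\Psi_\ell(z).\tag{4.5}$$
This gives our improvement of (1.1).

**Theorem 4.4.** *Let $1\le\ell\le m\le k\le n$. Apply Proposition 3.1 to $z_\ell^*$, and run the greedy variant with all weight on order $\ell$. The output consists of $k$ distinct experiments and satisfies*
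$$f_\ell(S^+)-f_\ell(S_\ell^*)\le f_\ell(S^+)-f_\ell(z_\ell^*)\le\log\rho_\ell\le\log\frac{k}{k-m+\ell}+\frac{(\ell-1)\,m(m+1)}{4k(k-m+1)}.$$
*For $\ell\ge2$, the ratio $\rho_\ell$ is strictly smaller than (1.2).*

*Proof.* The bound $\log\rho_\ell$ follows from (4.4), (4.5) and the monotonicity of $\rho_\ell(s)$. For $s=k+N$, the $j$-th bracket in (4.2) is at most $1+jN/(k(k-m+1))$. Now use $\log(1+x)\le x$ and average over $j$. The last claim is the strict monotonicity of $\rho_\ell(s)$. ∎

For example, take $m=20$, $\ell=18$ and $k=4200$. The excess over the optimum is about $5.4\%$ in (1.1), $0.25\%$ in (1.2), and $0.057\%$ for $\rho_\ell$.

To measure how much room remains, let $\operatorname{gap}(m,\ell,k)$ be the supremum of $f_\ell(S^*_\ell)-f_\ell(z^*_\ell)$ over all $n$ and $X$.

**Theorem 4.5.** *For all $\ell\le m\le k$,*
$$\operatorname{gap}(m,\ell,k)\ge\log\frac{k}{k-m+\ell}.$$
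*If $\ell\ge2$ and $k\ge m(m+1)$, then also $\operatorname{gap}(m,\ell,k)\ge\ell^3/(243k^2)$. Consequently*
$$\lim_{k\to\infty}k\cdot\operatorname{gap}(m,\ell,k)=m-\ell,$$
*and $\log\rho_\ell\le C\operatorname{gap}(m,\ell,k)$ for all $k\ge m(m+1)$, where $C$ is an absolute constant.*

The proof is in Appendix C. In the example behind the first bound, $m-\ell$ directions contribute almost nothing to the criterion. Each of them still takes up one whole experiment.

### 4.3 Computational considerations

After Proposition 3.1, the algorithm works with $s\le k+N$ rows. An iteration of Algorithm 1 costs $O(sm^2+s\log s)$ arithmetic operations. The greedy variant also evaluates at most $s+1$ characteristic polynomials of $m\times m$ matrices.

Up to scaling, each nonzero entry of an iterate is either an input weight or the common raised level. Each new level is a sum of current weights divided by an integer smaller than $s$. For rational input, the bit lengths and the number of iterations are therefore polynomial.

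We state the results for exact solutions of the convex programs. The rounding applies to every fractional design, so solutions with additive error $\varepsilon$ add only $O(\varepsilon)$ to our bounds on $f_\ell$.

## 5 Further implications: one design for all orders

Theorem 4.3 preserves all criteria of a given fractional design, but different orders have different optima. We now ask how close one design can come to all of them. The *efficiency* of $z$ at order $\ell$ is
$$\operatorname{eff}_\ell(z)=\big(F_\ell(z_\ell^*)/F_\ell(z)\big)^{1/\ell}\in(0,1].$$

**Theorem 5.1.** *Let $p\in\mathbb R^m$ be a probability vector with positive entries. For every $X$ and $k$ there is $z\in\Gamma_k^c$ with*
$$\operatorname{eff}_\ell(z)\ge\ell\,(p_1\cdots p_\ell)^{1/\ell}\qquad\text{for all }\ell\in[m].$$
*Conversely, let $k\ge m$ and $\delta>0$. There is an $X$ for which every $z\in\Gamma_k^c$ admits such a vector $p$ with $\operatorname{eff}_\ell(z)\le(1+\delta)\,\ell\,(p_1\cdots p_\ell)^{1/\ell}$ for all $\ell\in[m]$.*

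The theorem describes all trade-offs between orders that can be guaranteed. To treat the orders equally, define (with $0^0=1$)
$$h_j=\frac{(j-1)^{j-1}}{j^j},\qquad\kappa_m=\sum_{j=1}^mh_j.$$
Then $h_1\cdots h_\ell=\ell^{-\ell}$. Telescoping weights of this kind come from Pólya's proof of Carleman's inequality [4].

**Corollary 5.2.** *Every instance has a fractional design with efficiency at least $1/\kappa_m$ at all orders. For every $k\ge m$, this constant is the best possible. Moreover, $\kappa_m=e^{-1}\log m+O(1)$.*

For instance, $\kappa_2=5/4$ and $\kappa_8<1.76$. In contrast, the D-optimal design has A-efficiency about $1/m$ on the instances of Theorem 5.1. Because (4.5) controls several orders together, we can also pass to discrete designs.

**Theorem 5.3.** *After solving $m+1$ convex programs, one can compute each of the following in polynomial time.*

1. *For every $k\ge m$, a set $S\in\Gamma_k$ with*
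$$f_\ell(S)\le f_\ell(S_\ell^*)+\log(\kappa_m+2)+\log\rho_\ell\qquad\text{for all }\ell\in[m].$$
2. *For $k>45m$, a set $S\in\Gamma_k$ with*
$$f_\ell(S)\le f_\ell(S_\ell^*)+\log\kappa_m-\log\big(1-\sqrt{45m/k}\big)\qquad\text{for all }\ell\in[m].$$

*Conversely, for all $k\ge m$ and $\delta>0$ there is an $X$ on which every $S\in\Gamma_k$ has an order $\ell$ with*
$$f_\ell(S)\ge f_\ell(S_\ell^*)+\log\kappa_m-\log\rho_\ell-\delta.$$

Since $\rho_\ell\le k/(k-m+1)$, the optimal simultaneous ratio is $(1+o(1))\kappa_m$ as $k/m\to\infty$. The lower bound is against the discrete optima and holds regardless of running time. Part 2 uses the spectral rounding of [1]. The proofs for this section are in Appendix D.

## 6 Conclusion and future work

Keeping the fractional weights during greedy removal reduces the loss for ESP-design from order $m^2/k$ to $(m-\ell)/k+O(\ell m^2/k^2)$ when $k\ge2m$. The leading term cannot be improved by any rounding measured against this relaxation. One procedure handles all orders, and for large budgets the cost of competing with all $m$ optima is exactly $\kappa_m$.

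Theorem 4.5 is a statement about the relaxation and does not establish computational hardness. We have also not optimized the constant in the second-order term. It would be interesting to know whether the additive $2$ in Theorem 5.3 can be removed for every budget.

## Appendix A. An inequality for elementary symmetric polynomials

*Proof of Lemma 3.2.* All quantities are orthogonally invariant, so assume $M(z)^{-1}=\operatorname{Diag}(\nu)$. Write $M'=M(z')$ and $d_i=\nu_iM'_{ii}>0$.

Let $T_\ell$ be a random $\ell$-subset of $[m]$, drawn with probability $\prod_{i\in T}\nu_i/e_\ell(\nu)$. Put $\mu_{\ell i}=\Pr[i\in T_\ell]$ and $\mu_{0i}=0$.

The derivative of $(M(z)+\varepsilon M')^{-1}$ at $\varepsilon=0$ has diagonal entries $-\nu_id_i$. Its principal minor on $T$ therefore changes at rate $-\prod_{i\in T}\nu_i\sum_{i\in T}d_i$. Summing over $T$ gives
$$D_1+\dots+D_\ell=\sum_i\mu_{\ell i}d_i.$$
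Hence $D_j=\sum_iQ_{ji}d_i$, where $Q_{ji}=\mu_{ji}-\mu_{j-1,i}$.

From $e_\ell(\nu)=\nu_ie_{\ell-1}(\nu_{(i)})+e_\ell(\nu_{(i)})$ we get
$$\frac1{\mu_{\ell i}}=1+\frac{e_\ell(\nu_{(i)})}{\nu_i\,e_{\ell-1}(\nu_{(i)})}.$$
Newton's inequalities give $e_\ell^2\ge e_{\ell-1}e_{\ell+1}$, so the right side is nonincreasing in $\ell$. Thus $Q_{ji}\ge0$. Also $\sum_iQ_{ji}=j-(j-1)=1$. So $D_j$ is a weighted average of the $d_i$. In particular $D_j>0$ and $\log D_j\ge\sum_iQ_{ji}\log d_i$.

The Schur complement formula gives $(M')^{-1}[T|T]\succeq(M'[T|T])^{-1}$. By Hadamard's inequality,
$$\det\big((M')^{-1}[T|T]\big)\ge\prod_{i\in T}\frac1{M'_{ii}}=\prod_{i\in T}\frac{\nu_i}{d_i}.$$
Summing over $T$ and applying Jensen's inequality,
$$\frac{F_\ell(z')}{F_\ell(z)}\ge\mathbb E\prod_{i\in T_\ell}d_i^{-1}\ge\exp\Big(-\sum_i\mu_{\ell i}\log d_i\Big)=\exp\Big(-\sum_{j\le\ell}\sum_iQ_{ji}\log d_i\Big)\ge\prod_{j\le\ell}D_j^{-1}.\qquad∎$$

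## Appendix B. Details of the removal algorithm

### B.1 Proof of Lemma 4.1

We maintain the scale-invariant conditions
$$M(z)\succ0,\qquad k\|z\|_\infty\le\|z\|_1.\tag{B.1}$$
They hold for the input. Consider an iteration with $s=|S|>k$.

The function $\beta\mapsto\sum_{i\in S}(1-z_i/\beta)_+$ is continuous. It vanishes up to $\min_{i\in S}z_i$ and then increases strictly towards $s\ge2$. So step 1 has a unique solution. From now on, $z$ denotes the rescaled vector.

Let $R=\{i:\pi_i>0\}$. The $\pi_i$ sum to one and each is less than one, so $|R|\ge2$. We have $y_i\ge1$ on $S$, with equality on $R$. It follows that:

- $y$, and each $y-\mathbf e_i$ with $i\in R$, has smallest positive entry $1$;
- $\|y\|_1=\|z\|_1+1\ge s>m$;
- $M(y)\succ0$ and $M(y)\succeq x_ix_i^\top$ for $i\in S$, so $0\le\tau_i\le1$ on $S$ and $0\le t\le1$.

Next, $\omega\le t$ and $\omega<1$. Indeed, if $z$ is flat, then $y$ is the indicator of $S$, $\pi_i=1/s$ on $S$, and $t=m/s<1$. If $z$ is not flat and $t=1$, then $\omega=0$. The removal probabilities are therefore nonnegative, and they sum to $(1-t)/(1-\omega)\le1$. A removal of positive probability has $\tau_i<1$, so $M(y-\mathbf e_i)\succ0$.

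If $\|z\|_\infty\ge1$, the move neither increases the largest entry nor decreases the total weight. Otherwise the new vector is flat with support size at least $k$. In both cases (B.1) is preserved. The support shrinks by at most one per iteration, and (B.1) forces a vector with support size $k$ to be flat.

It remains to count iterations. Since $1=\sum_i\pi_i\le s(1-\min_Sz_i)$, we have $\min_Sz_i\le1-1/s$. So an iteration either produces a flat vector, or multiplies the ratio of the largest to the smallest positive entry by at most $1-1/s$. For the input, this ratio is at most $1/\eta$. Once $z$ is flat it stays flat, and $\omega=t$ forces a removal in each iteration. The stated bound follows. ∎

### B.2 Proof of Lemma 4.2

Keep the notation of B.1; the rescaling does not change $\Psi_\ell(z)$. Fix $\ell$, and let $\eta=\min_{i\in S}z_i$ for the rescaled vector. Put
$$q=m-\ell,\qquad L=\|y\|_1-q,\qquad\sigma_i=\frac{\partial}{\partial y_i}\log E_q(M(y)).$$
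Then $L\ge s-q>\ell$.

By Proposition 2.1, $\partial_i\log F_\ell(y)=\sigma_i-\tau_i\le0$. Nonnegativity of the coefficients and Euler's identity then give
$$0\le\sigma_i\le\tau_i,\qquad\sum_iy_i\sigma_i=q,\qquad\sum_iy_i\tau_i=m.\tag{B.2}$$
Define
$$t'=\sum_i\pi_i\sigma_i,\qquad v=\frac{t-t'}{\ell},\qquad u=\frac{1-t'}{L}.$$
Note that $0\le v\le t$ and $0\le u<1$.

**Step 1: raising.** Since $z=y-\pi$, (B.2) gives $-\nabla f_\ell(y)^\top z=1-v$. By Corollary 3.3, $v<1$ and
$$F_\ell(y)\le(1-v)^\ell F_\ell(z).$$
On $R$ we have $\pi_i\le1-\eta$ and $y_i=1$, so (B.2) gives $t'\le q(1-\eta)$. Hence
$$\|z\|_1-q\eta=L-1+q(1-\eta)\ge L-1+t'=L(1-u).$$
The corresponding quantity for $y$ is $L$, and $y$ has the same support as $z$. Therefore
$$\Psi_\ell(y)\le\Big(\frac{1-v}{1-u}\Big)^\ell\Psi_\ell(z).\tag{B.3}$$

**Step 2: removing.** Let $i\in R$ with $\tau_i<1$. Both $E_q(M(y))$ and $\det M(y)$ are affine in $y_i$, so
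$$F_\ell(y-\mathbf e_i)=\frac{1-\sigma_i}{1-\tau_i}F_\ell(y).$$
For $x>\ell$ let $\chi(x)=(1-1/x)^\ell/(1-\ell/x)$. This function is nonincreasing, because the derivative of $\log\chi$ with respect to $a=1/x$ is $\ell/(1-\ell a)-\ell/(1-a)\ge0$.

In (4.3), the removal replaces $L$ by $L-1$ and $s$ by $s-1$. The second change divides the potential by
$$\Big(\frac{s-q-1}{s-q}\Big)^\ell\frac{s-q}{s-m}=\chi(s-q)\ge\chi(L).$$
Thus
$$\frac{\Psi_\ell(y-\mathbf e_i)}{\Psi_\ell(y)}=\frac{1-\sigma_i}{1-\tau_i}\cdot\frac{(1-1/L)^\ell}{\chi(s-q)}\le\frac{1-\sigma_i}{1-\tau_i}\Big(1-\frac\ell L\Big).$$

Now average over step 5 of the algorithm. Indices with $\tau_i=1$ are never removed, and including their nonnegative terms $\pi_i(1-\sigma_i)$ only increases the bound. We obtain
$$\frac{\mathbb E\,\Psi_\ell(z^+)}{\Psi_\ell(y)}\le1-\frac{1-t}{1-\omega}+\frac{(1-t')(1-\ell/L)}{1-\omega}=1+\ell\,\frac{v-u}{1-\omega}.\tag{B.4}$$

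**Step 3: one choice of $\omega$ works for all orders.** We claim that
$$\frac{v-u}{1-\omega}\le\frac{v-u}{1-v}.\tag{B.5}$$
Let $v_*=(1-t)/(\|y\|_1-m)$, which does not depend on $\ell$. Since $t'=t-\ell v$ and $L-\ell=\|y\|_1-m$,
$$L(v-u)=(L-\ell)v-(1-t)=(\|y\|_1-m)(v-v_*).$$
So $v-u$ has the sign of $v-v_*$. There are three cases.

- If $z$ is flat, then $t=m/s$ and $t'=q/s$. Hence $v=v_*=1/s$, and both sides of (B.5) vanish.
- If $z$ is not flat and $v\ge v_*$, then $v-u\ge0$ and $\omega\le v_*\le v$.
- If $z$ is not flat and $v<v_*$, then $v-u<0$ and $\omega=\min\{t,v_*\}\ge v$.

In each case (B.5) holds. By (B.4), (B.5) and Bernoulli's inequality,
$$\frac{\mathbb E\,\Psi_\ell(z^+)}{\Psi_\ell(y)}\le1+\ell\,\frac{v-u}{1-v}\le\Big(\frac{1-u}{1-v}\Big)^\ell.$$
Combining this with (B.3) proves the lemma. ∎

## Appendix C. Lower bounds for the relaxation

*Proof of Theorem 4.5.* Put $q=m-\ell$ and $r=k-q$. Start from a list of vectors spanning $\mathbb R^\ell$, placed in the first $\ell$ coordinates of $\mathbb R^m$. Append the $q$ rows $\Lambda\mathbf e_{\ell+1},\dots,\Lambda\mathbf e_m$. This extends the separation of scales behind the A-optimality gap in [12].

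Every feasible set contains all appended rows, so it uses at most $r$ vectors of the list. If $B$ is the leading $\ell\times\ell$ block of $M(z)$, then $F_\ell(z)\ge1/\det B$. For fixed $z$, we have $F_\ell(z)\to1/\det B$ as $\Lambda\to\infty$.

**The first bound.** Let the list contain $k$ copies of each of $\mathbf e_1,\dots,\mathbf e_\ell$. Every feasible set has $\det B\le(r/\ell)^\ell$. A fractional design can give weight $\varepsilon$ to each appended row and achieve $B=\frac{k-q\varepsilon}{\ell}I$. Letting $\Lambda\to\infty$ and then $\varepsilon\to0$ gives $\operatorname{gap}\ge\log(k/r)$.

**The second bound.** Let $\ell\ge2$, $k\ge m(m+1)$ and $J=\ell(\ell+1)/2$. Then $J\ge3$ and $r\ge2J$.

Identify $\mathbb R^\ell$ with $\mathbf 1^\perp\subset\mathbb R^{\ell+1}$. Let $b_1,\dots,b_J$ be the edge vectors $\mathbf e_i-\mathbf e_j$, $i<j$, of the complete graph. On this subspace, $\sum_ab_ab_a^\top=(\ell+1)I$.

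Choose $c\in\{0,\dots,J-1\}$ so that $W=r+c$ is congruent to $\lfloor J/2\rfloor$ modulo $J$. Then $2J\le W\le3k/2$, and $W/J$ is at distance at least $1/3$ from every integer. The list consists of $k$ copies of each $b_a$, together with one copy of $\sqrt2\,b_a$ for each $a\le c$.

For the fractional design, give weight one to the appended rows and to the $c$ vectors $\sqrt2\,b_a$. Give the copies of $b_a$ total weight $W/J-2$ if $a\le c$, and $W/J$ otherwise. The weights sum to $q+c+W-2c=k$, and $B=(2W/\ell)I$.

A feasible set has $B=\sum_an_ab_ab_a^\top$ with nonnegative integers $n_a$ and $\sum_an_a\le W$. To bound $\det B$ from above, we may assume $\sum_an_a=W$. The eigenvalues $\lambda_1,\dots,\lambda_\ell$ of $\ell B/(2W)$ then sum to $\ell$.

Viewed on $\mathbb R^{\ell+1}$, the matrix $\sum_a(n_a-W/J)b_ab_a^\top$ has $2J$ off-diagonal entries, each of absolute value at least $1/3$. Taking Frobenius norms gives
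$$V:=\sum_j(\lambda_j-1)^2\ge\frac{2J}{9}\Big(\frac{\ell}{2W}\Big)^2=\frac{J\ell^2}{18W^2}=:V_0.$$
Since $W\ge2J\ge\ell^2$, we have $V_0\le1/36$.

For $\lambda>0$,
$$\lambda-1-\log\lambda=\int_1^\lambda\frac{x-1}{x}\,dx\ge\frac{(\lambda-1)^2}{2\max\{1,\lambda\}}.$$
Each $\lambda_j$ is at most $1+\sqrt V$, and $V/(1+\sqrt V)$ is increasing in $V$. Hence
$$-\frac1\ell\sum_j\log\lambda_j\ge\frac{V}{2\ell(1+\sqrt V)}\ge\frac{V_0}{3\ell}=\frac{J\ell}{54W^2}\ge\frac{\ell^3}{243k^2}.$$
Letting $\Lambda\to\infty$ proves the second bound.

**The consequences.** The limit follows from the first bound and Theorem 4.4. Now let $k\ge m(m+1)$, and consider the last term in Theorem 4.4. It vanishes if $\ell=1$. If $\ell\le m/2$, it is $O(\ell/k)=O((m-\ell)/k)$, which the first bound controls. In the remaining case it is $O(\ell^3/k^2)$, which the second bound controls. ∎

## Appendix D. Designs for all orders

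### D.1 Proof of Theorem 5.1

Put $r_\ell=\ell(p_1\cdots p_\ell)^{1/\ell}$. Let $z\in\Gamma_k^c$ minimize the convex function
$$\max_{\ell\in[m]}\ \big(f_\ell(z)-f_\ell(z_\ell^*)+\log r_\ell\big).\tag{D.1}$$
Write the minimum as $-\log\gamma$, so that $\gamma=\min_\ell\operatorname{eff}_\ell(z)/r_\ell$. We must show that $\gamma\ge1$.

We use the standard optimality condition for a maximum of differentiable convex functions. It provides a probability vector $\alpha$, supported on orders with $\operatorname{eff}_\ell(z)=\gamma r_\ell$, such that
$$\sum_\ell\alpha_\ell\nabla f_\ell(z)^\top(z'-z)\ge0\qquad\text{for all }z'\in\Gamma_k^c.$$
Put $a_j=\sum_{\ell\ge j}\alpha_\ell/\ell$, so that $\sum_ja_j=1$. By homogeneity, $\nabla f_\ell(z)^\top z=-1$. In terms of the numbers $D_j>0$ that Lemma 3.2 attaches to $(z,z')$, the condition reads
$$\sum_ja_jD_j\le1.$$

Fix $\ell$ with $\alpha_\ell>0$, so that $a_1,\dots,a_\ell>0$, and take $z'=z_\ell^*$. The arithmetic–geometric mean inequality gives $\prod_{j\le\ell}a_jD_j\le\ell^{-\ell}$. By Lemma 3.2,
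$$\ell^\ell\prod_{j\le\ell}(\gamma p_j)=\operatorname{eff}_\ell(z)^\ell\ge\prod_{j\le\ell}D_j^{-1}\ge\ell^\ell\prod_{j\le\ell}a_j.$$
Hence $\sum_{j\le\ell}\log(\gamma p_j/a_j)\ge0$. Multiply by $\alpha_\ell/\ell$, sum over these $\ell$, and use $\log x\le x-1$:
$$0\le\sum_{j:\,a_j>0}a_j\log\frac{\gamma p_j}{a_j}\le\sum_{j:\,a_j>0}(\gamma p_j-a_j)\le\gamma-1.$$

For the converse, let $X$ contain $k$ copies of $\Lambda^{j/2}\mathbf e_j$ for each $j\in[m]$. Given $z\in\Gamma_k^c$, let $kp_j$ be its total weight on the copies of the $j$-th vector. Then $p$ is a positive probability vector, and every such vector arises from some $z$. We have $M(z)=\operatorname{Diag}(kp_j\Lambda^j)$, so
$$F_\ell(z)\ge\frac{C_\ell}{p_1\cdots p_\ell},\qquad C_\ell=k^{-\ell}\Lambda^{-\ell(\ell+1)/2}.\tag{D.2}$$
For fixed $p$, the ratio of the two sides tends to one as $\Lambda\to\infty$. For each $\ell$, apply this to a fixed positive $p$ whose first $\ell$ entries are close enough to $1/\ell$. For large $\Lambda$ we obtain
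$$F_\ell(z_\ell^*)\le C_\ell\big((1+\delta)\ell\big)^\ell\qquad\text{for all }\ell\in[m].$$
Together with (D.2), this proves the converse. ∎

### D.2 Proof of Corollary 5.2

The choice $p_j=h_j/\kappa_m$ gives $\ell(p_1\cdots p_\ell)^{1/\ell}=1/\kappa_m$ for every $\ell$. This proves existence.

Conversely, suppose that a positive probability vector $p$ satisfies $\ell(p_1\cdots p_\ell)^{1/\ell}\ge\gamma>0$ for all $\ell$. Then
$$\sum_{j\le\ell}\log\frac{p_j}{\gamma h_j}\ge0\qquad\text{for all }\ell\in[m].$$
The sequence $h_j=\frac1j(1-\frac1j)^{j-1}$ is decreasing. Multiply the $\ell$-th inequality by $h_\ell-h_{\ell+1}$ for $\ell<m$ and by $h_m$ for $\ell=m$. Summing gives
$$0\le\sum_jh_j\log\frac{p_j}{\gamma h_j}\le\frac1\gamma-\kappa_m.$$
So $\gamma\le1/\kappa_m$. On the instance of Theorem 5.1, every design therefore has efficiency at most $(1+\delta)/\kappa_m$ at some order.

Finally, $\frac1{ej}\le h_j\le\frac1{e(j-1)}$ for $j\ge2$. This gives $\kappa_m=e^{-1}\log m+O(1)$. ∎

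### D.3 Proof of Theorem 5.3

The convex programs are the $m$ relaxations and (D.1).

**Part 1.** Put $\tilde h_1=2$ and $\tilde h_j=h_j\frac{j+1}{j-1}$ for $j\ge2$. Then $\tilde h_1\cdots\tilde h_\ell=\ell(\ell+1)\ell^{-\ell}$. Since $h_j\le1/(2j)$ for $j\ge2$,
$$\tilde\kappa:=\sum_{j=1}^m\tilde h_j=\kappa_m+1+\sum_{j=2}^m\frac{2h_j}{j-1}\le\kappa_m+1+\sum_{j=2}^m\frac1{j(j-1)}<\kappa_m+2.$$
Theorem 5.1 with $p_j=\tilde h_j/\tilde\kappa$ gives a design $z$ with
$$\ell(\ell+1)F_\ell(z)\le\tilde\kappa^\ell F_\ell(z_\ell^*)\qquad\text{for all }\ell\in[m].$$
By Proposition 3.1 we may assume $\|z\|_0\le k+N$.

Run the greedy variant from $z$ with $w_\ell=1/(\ell(\ell+1)\Psi_\ell(z))$. The right side of (4.5) is less than one, so each term on the left is too. By (4.4), the output $S$ satisfies
$$F_\ell(S)\le\ell(\ell+1)\Psi_\ell(z)\le\ell(\ell+1)\rho_\ell^\ell F_\ell(z)\le(\tilde\kappa\rho_\ell)^\ell F_\ell(z_\ell^*)$$
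for every $\ell$. Since $F_\ell(z_\ell^*)\le F_\ell(S_\ell^*)$, part 1 follows.

**Part 2.** We use the following theorem of [1], in the form recorded in [8, Theorem 2.5]. Let $0<\varepsilon\le1/3$, $k\ge5m/\varepsilon^2$ and $z\in\Gamma_k^c$. Then one can find in polynomial time a set $S$ with $|S|\le k$ and $M(S)\succeq(1-3\varepsilon)M(z)$.

Apply it with $\varepsilon=\sqrt{5m/k}<1/3$ to the design of Corollary 5.2. By Proposition 2.1(1), $f_\ell(S)\le f_\ell(z)-\log(1-3\varepsilon)$ for all $\ell$. Also $f_\ell(z)\le f_\ell(S_\ell^*)+\log\kappa_m$, which proves part 2.

**The converse.** Take the instance of Theorem 5.1. Padding a feasible set to size $k$ increases none of the criteria and gives an element of $\Gamma_k^c$. By D.2, every $S\in\Gamma_k$ therefore has an order $\ell$ with
$$f_\ell(S)\ge f_\ell(z_\ell^*)+\log\kappa_m-\delta.$$
Theorem 4.4 gives $f_\ell(z_\ell^*)\ge f_\ell(S_\ell^*)-\log\rho_\ell$, which completes the proof. ∎
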